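# Sharp energy bounds for minimizing sequences of stochastic linear quadratic problems with regime switching in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the infinite-horizon stochastic linear-quadratic (SLQ, for short) problem modulated by a finite irreducible Markov chain. For $L^2$-stabilizable systems, Wu, Li and Zhang proved that open-loop solvability implies closed-loop solvability. We determine how fast the energy of a minimizing sequence may grow before it ceases to guarantee solvability. Suppose that the system is $L^2$-stabilizable and that the homogeneous problem has a finite value function. If this problem has no optimal control at an initial state $(x,i)$, then the optimality gap $\Delta$ and the energy $\mathcal E$ of every admissible control satisfy $\Delta\,\mathcal E^{2^\kappa-1}\ge c>0$. Here $\kappa$ is the state dimension $n$ plus the greatest total length of $n$ consecutive shortest paths in the transition graph, starting from $i$. The exponent is attained for every $n$, every irreducible generator and every $i$. With at least two regimes, it is attained without Brownian noise. When all initial states are tested together, the sharp exponent is one. As a consequence, a stabilizable inhomogeneous problem with finite value function is closed-loop solvable exactly when its $\varepsilon$-regularized values converge with error $o(\sqrt\varepsilon)$.

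## 1. Introduction

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, take a one-dimensional standard Brownian motion $W$ and an independent irreducible Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$ with generator $(\pi_{ij})$. Their filtration is $\mathbb F$. The space of progressively measurable $\mathbb R^k$-valued processes with $\mathbb E\int_0^\infty|\varphi|^2dt<\infty$ is $L^2_{\mathbb F}(\mathbb R^k)$. We write $\mathbb S^n$ for the symmetric matrices, $\overline{\mathbb S^n_+}$ for the positive semidefinite ones, and $\mathcal D(\mathbb B)$ for the families $\mathbf H=(H(1),\dots,H(L))$ with entries in $\mathbb B$. Matrices carry the Frobenius inner product and norm, and $|\xi|_H^2=\operatorname{tr}(\xi^\top H\xi)$.

The state equation is
$$
\begin{cases}
dX=[A(\alpha)X+B(\alpha)u+b]\,dt+[C(\alpha)X+D(\alpha)u+\sigma]\,dW,\\
X(0)=x\in\mathbb R^n,\qquad \alpha_0=i,
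\end{cases}
$$
and the cost functional is
$$
J(x,i;u)=\mathbb E\int_0^\infty\big[g_{\alpha}(X,u)+2\langle q,X\rangle+2\langle\rho,u\rangle\big]dt,
$$
where
$$
g_j(x,u)=\langle Q(j)x,x\rangle+2\langle S(j)x,u\rangle+\langle R(j)u,u\rangle .
$$
Here $b,\sigma,q\in L^2_{\mathbb F}(\mathbb R^n)$ and $\rho\in L^2_{\mathbb F}(\mathbb R^m)$, and the forms $g_j$ may be indefinite. The admissible set $\mathcal U_{ad}(x,i)$ consists of the controls $u\in L^2_{\mathbb F}(\mathbb R^m)$ of finite *energy*
$$
\mathcal E=\mathbb E\int_0^\infty\big(|X|^2+|u|^2\big)dt .
$$

**Problem (M-SLQ).** Minimize $J(x,i;\cdot)$ over $\mathcal U_{ad}(x,i)$.

The infimum is denoted by $V(x,i)$. A superscript $0$ marks the homogeneous case, in which $b,\sigma,q,\rho$ vanish. For Problem (M-SLQ)$^0$, the *optimality gap* of a control is
$$
\Delta=J^0(x,i;u)-V^0(x,i).
$$

A family $\mathbf\Theta\in\mathcal D(\mathbb R^{m\times n})$ is a *stabilizer* if $u=\Theta(\alpha)X$ is admissible for the homogeneous system from every initial state. The system $[A,C]_\alpha$ is *$L^2$-stable* if $\mathbf 0$ is a stabilizer. The problem is *open-loop solvable at $(x,i)$* if the infimum is attained there. It is *closed-loop solvable* if there are a stabilizer $\mathbf\Theta$ and $\nu\in L^2_{\mathbb F}(\mathbb R^m)$ such that $\Theta(\alpha)X+\nu$ is optimal for all $(x,i)$. We use two assumptions.

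**(H1)** A stabilizer exists.

**(H2)** $V^0(x,i)>-\infty$ for all $(x,i)$.

Finiteness and attainment for indefinite problems in infinite horizon were treated through linear matrix inequalities by Ait Rami, Zhou and Moore [1], and with switching by Li, Zhou and Ait Rami [7]. In finite horizon, open-loop solvability is strictly weaker than closed-loop solvability [11, 16]. In infinite horizon, under (H1), open-loop solvability at all initial states is equivalent to closed-loop solvability. This was proved by Sun and Yong [12] for $L=1$ and by Wu, Li and Zhang [15, Theorem 5.3] in general. Ding et al. [3] recently characterized closed-loop solvability when the state jumps with the chain. These results are qualitative. By weak compactness, open-loop solvability amounts to the existence of a minimizing sequence of bounded energy. We ask how much growth of the energy can be allowed.

The closest earlier work on this question is deterministic. Guerra and Sarychev [6] introduced a degree of singularity, which measures the growth of nearly optimal controls, and analysed it for singular LQ problems. See also Saberi and Sannuti [9] for cheap control. The rates there come from chains of integrators. For a chain of length $n$, with the cost on the output and only the controlled coordinate initially nonzero, rescaling time keeps $\Delta\,\mathcal E^{2n-1}$ bounded.

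A second related line is Sturm's error bound for semidefinite systems [10]; see Nishijima, Li and Lourenço [8] for recent refinements. It loses one square root at each step of facial reduction [2]. For the second-moment formulation of our problem, the general bound on the number of steps is about $(n+m)L$, and it takes no account of the transition graph. We borrow the idea of successive certificates from this theory, and the nested square roots in our examples follow the pattern of Sturm's example.

To state the results, let $d(i,j)$ be the least number of jumps that takes the chain from $i$ to $j$. Put $\kappa_0=0$ and
$$
\kappa_k(i)=k+\max_{j_0=i,\ j_1,\dots,j_k\in\mathcal S}\ \sum_{a=1}^k d(j_{a-1},j_a),\qquad p_k(i)=2^{\kappa_k(i)}-1. \tag{1}
$$
Thus $\kappa_k=k$ if $L=1$, $\kappa_k=2k$ for a complete graph with $L\ge2$, and $\kappa_k=kL$ for a directed cycle. The paper adds the following to [15].

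- Under (H1) and (H2), Problem (M-SLQ)$^0$ is open-loop solvable at $(x,i)$ if and only if $\inf_u\Delta\,\mathcal E^{p_n(i)}=0$. If all $x$ in a subspace of codimension $k-1$ are tested, $p_n(i)$ may be replaced by $p_k(i)$ (Theorem 4.1 and Corollary 4.2).
- For every irreducible generator, every $i$ and all $1\le k\le n$, there is a problem for which $p_k(i)$ cannot be lowered. For $L\ge2$ it has $C=D=0$ (Theorem 5.1). Switching between two ordinary differential equations therefore already gives the exponent $4^n-1$, against $2n-1$ for the integrator chain.
- Under (H1) and (H2), Problem (M-SLQ)$^0$ is closed-loop solvable if and only if $\inf_u\Delta\,\mathcal E=0$ at every $(x,i)$. The exponent one is sharp. Corollary 4.3 gives a version for the inhomogeneous problem.

Section 2 introduces a penalized problem and the certificates. Section 3 proves the main a priori estimate. Section 4 derives the lower bound and the solvability criteria, and Section 5 contains the examples.

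## 2. The penalized problem and certificates

Assume (H1) and (H2) throughout Sections 2 and 3. For $\mathbf H\in\mathcal D(\mathbb S^n)$ and $z=(x,u)$, set
$$
\begin{aligned}
\mathcal A_j[H](z)={}&2\langle H(j)x,A(j)x+B(j)u\rangle+\sum_{j'}\pi_{jj'}\langle H(j')x,x\rangle\\
&+\big\langle H(j)(C(j)x+D(j)u),\,C(j)x+D(j)u\big\rangle .
\end{aligned}
$$
We need three facts from [15].

**(F1)** [Propositions 2.5 and 3.6] If $\mathbf\Sigma$ is a stabilizer, then $u=\Sigma(\alpha)X+\nu$ is a bijection from $\nu\in L^2_{\mathbb F}(\mathbb R^m)$ onto the admissible controls. The state $X\in L^2_{\mathbb F}(\mathbb R^n)$ depends continuously on $(x,\nu)$.

**(F2)** [Lemma 5.6] For every $\mathbf H\in\mathcal D(\mathbb S^n)$ and every admissible $u$,
$$
J^0(x,i;u)=\langle H(i)x,x\rangle+\mathbb E\int_0^\infty(\mathcal A_\alpha[H]+g_\alpha)(X,u)\,dt .
$$

**(F3)** [Proposition 5.7] Suppose that $[A,C]_\alpha$ is $L^2$-stable and that, for some $\delta>0$, $J^0(0,i;u)\ge\delta\,\mathbb E\int_0^\infty|u|^2dt$ for all $i$ and $u$. Then $V^0(x,i)=\langle P(i)x,x\rangle$ for some $\mathbf P\in\mathcal D(\mathbb S^n)$. Each form $\mathcal A_j[P]+g_j$ is nonnegative and vanishes on the graph of a matrix $\Theta(j)$. (This restates the coupled Riccati equations.)

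**Lemma 2.1.** *There is $\bar{\mathbf P}\in\mathcal D(\mathbb S^n)$ with $V^0(x,i)=\langle\bar P(i)x,x\rangle$, and there are matrices $F(j)$ with $(\mathcal A_j[\bar P]+g_j)(z)=|F(j)z|^2$. Hence*
$$
\Delta=\mathbb E\int_0^\infty|F(\alpha)z|^2dt,\qquad z=(X,u). \tag{2}
$$
*For each $\lambda\ge1$ there are $\mathbf P_\lambda\in\mathcal D(\overline{\mathbb S^n_+})$ and $\mathbf\Theta_\lambda\in\mathcal D(\mathbb R^{m\times n})$ such that*
$$
\langle P_\lambda(i)x,x\rangle=\inf_{u\in\mathcal U^0_{ad}(x,i)}(\lambda\Delta+\mathcal E), \tag{3}
$$
$$
\mathcal A_j[P_\lambda](z)+\lambda|F(j)z|^2+|z|^2=0\quad\text{for }z=(x,\Theta_\lambda(j)x). \tag{4}
$$

*Proof.* By (H2) and scaling, $J^0(0,i;\cdot)\ge0$. Use the parametrization (F1). Since $\mathbb E\int|\nu|^2dt$ is at most a constant times $\mathcal E$, fact (F3) applies to $J^0+\varepsilon\mathcal E$ as a functional of $\nu$. Its value is thus $\langle\bar P_\varepsilon(i)x,x\rangle$. The form $\mathcal A_j[\bar P_\varepsilon]+g_j+\varepsilon|\cdot|^2$ is nonnegative and vanishes on a graph.

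As $\varepsilon\downarrow0$, these values decrease to the finite number $V^0(x,i)$, so $\bar{\mathbf P}_\varepsilon$ converges to some $\bar{\mathbf P}$. The limit $\mathcal A_j[\bar P]+g_j$ is nonnegative, which gives $F(j)$. Now (2) follows from (F2), and $\mathbf P_\lambda=\lambda(\bar{\mathbf P}_{1/\lambda}-\bar{\mathbf P})$ satisfies (3) and (4). ∎

**Definition 2.2.** Let $\mathcal K=(\mathcal K(j))_{j\in\mathcal S}$ be a family of subspaces of $\mathbb R^n$. Let $\mathcal Z_{\mathcal K}(j)$ be the space of all $z=(x,u)$ such that

- $F(j)z=0$;
- $x$, $A(j)x+B(j)u$ and $C(j)x+D(j)u$ belong to $\mathcal K(j)$;
- $x\in\mathcal K(j')$ whenever $\pi_{jj'}>0$.

A family $\mathbf H\in\mathcal D(\overline{\mathbb S^n_+})$ is a *certificate for $\mathcal K$* if $\mathcal A_j[H]\ge0$ on $\mathcal Z_{\mathcal K}(j)$ for all $j$. A single subspace is regarded as a constant family.

Start from $\mathcal K_0(j)=\mathbb R^n$. For $k\ge1$, choose a certificate $\mathbf H_k$ for $\mathcal K_{k-1}$ with $\sum_j\operatorname{rank}H_k(j)$ maximal, and put
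$$
\mathcal K_k(j)=\mathcal K_{k-1}(j)\cap\ker H_k(j).
$$
Sums of certificates are certificates, so maximality gives
$$
\mathcal K_k(j)\subseteq\ker H(j)\quad\text{for every certificate }\mathbf H\text{ for }\mathcal K_{k-1}. \tag{5}
$$
This recursion combines facial reduction with the invariant subspace algorithm of geometric control [14].

**Lemma 2.3.** *For all $k\ge0$ and $i,j\in\mathcal S$, we have $\mathcal K_{k+d(i,j)}(i)\subseteq\mathcal K_k(j)$.*

*Proof.* It suffices to treat the case $\pi_{ij}>0$. Let $H(i)$ be the orthogonal projection onto $\mathcal K_k(j)^\perp$, and let $\mathbf H$ vanish in the other regimes. For $j'\ne i$ we have $\mathcal A_{j'}[H](z)=\pi_{j'i}|x|^2_{H(i)}\ge0$. On $\mathcal Z_{\mathcal K_k}(i)$ we have $H(i)x=0$, so only the nonnegative diffusion term of $\mathcal A_i[H]$ remains. Thus $\mathbf H$ is a certificate for $\mathcal K_k$, and (5) applies. ∎

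The next lemma is the usual separation argument for stabilizability, restricted to a subspace.

**Lemma 2.4.** *Every subspace $U\subseteq\mathbb R^n$ has at least one of the following properties.*

*(a) There is a nonzero certificate $\mathbf H$ for $U$ such that every $H(j)$ has range in $U$.*

*(b) There is $\mathbf\Theta$ such that $(x,\Theta(j)x)\in\mathcal Z_U(j)$ for all $x\in U$ and $j\in\mathcal S$, and $u=\Theta(\alpha)X$ is an optimal control of Problem (M-SLQ)$^0$ at every point of $U\times\mathcal S$.*

*Proof.* We may assume $U\neq\{0\}$. Consider families $\mathbf M\in\mathcal D(\overline{\mathbb S^{n+m}_+})$ such that $M(j)$ has range in $\mathcal Z_U(j)$. Write $M_{11}$ and $M_{21}$ for the state-state and control-state blocks. Omitting the argument $j$, put
$$
\begin{aligned}
\mathcal A_j^*[M]={}&AM_{11}+BM_{21}+(AM_{11}+BM_{21})^\top\\
&+(C\ \ D)M(C\ \ D)^\top+\sum_{j'}\pi_{j'j}M_{11}(j').
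\end{aligned}
$$
These matrices are symmetric with range in $U$, and the families $\mathcal A^*[M]$ form a convex cone.

Suppose that this cone contains no family that is negative definite on $U$. Separation then gives a nonzero $\mathbf H\ge0$, with ranges in $U$, such that $\sum_j\langle H(j),\mathcal A^*_j[M]\rangle\ge0$ for all $\mathbf M$. Taking $M(j)=zz^\top$ in one regime and zero in the others yields (a).

Otherwise, choose $\mathbf M$ such that every $\mathcal A_j^*[M]$ is negative definite on $U$. If $M_{11}(j)v=0$, then $M_{21}(j)v=0$, and so $v^\top\mathcal A_j^*[M]v\ge0$. Hence $M_{11}(j)$ is positive definite on $U$. Put $\Theta=M_{21}M_{11}^\dagger$, where $\dagger$ is the pseudoinverse. For $x\in U$, the vector $(x,\Theta(j)x)$ lies in the range of $M(j)$, hence in $\mathcal Z_U(j)$.

Let $\mathcal G$ be the generator of the closed-loop moments $(\mathbb E[XX^\top\mathbb I_{\{\alpha=j\}}])_j$. The Schur complement inequality $M\ge\binom I\Theta M_{11}\binom I\Theta^\top$ gives
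$$
\mathcal G\mathbf M_{11}\le\mathcal A^*[M]\le-c\,\mathbf M_{11}\quad\text{for some }c>0 .
$$
Since $e^{t\mathcal G}$ preserves the semidefinite order, the moments starting from $x\in U$ are bounded by a multiple of $e^{-ct}\mathbf M_{11}$. The state therefore stays in $U$ and is square integrable. By (2), $\Delta=0$, which proves (b). ∎

## 3. An a priori estimate for the penalized problem

The following estimate says that each certificate costs at most one square root.

**Proposition 3.1.** *For each $k\ge1$ there is $c_k>0$ such that*
$$
P_\lambda(j)\ge c_k\,\lambda^{2^{-k}}H_k(j),\qquad\lambda\ge1,\quad j\in\mathcal S .
$$

The proof needs a resolvent estimate. Its fixed-point argument is familiar from quantum Markov semigroups (cf. Frigerio [5]).

**Lemma 3.2.** *Let $\Lambda_r$ and $\Gamma_r$ be finitely many square matrices with $\sum_r\Lambda_r\Lambda_r^\top\le I$ and $\sum_r\Gamma_r\Gamma_r^\top=I$. Put $\Phi\eta=\sum_r\Lambda_r\eta\Gamma_r$. There is $K>0$ such that, for all $s<1$ close to $1$,*

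*(i) $\|(s-\Phi)^{-1}\|\le K/(1-s)$;*

*(ii) $\big|(s-\Phi)^{-1}\sum_r\Lambda_r\gamma_r\big|\le K\sum_r|\gamma_r|$ whenever $\sum_r\gamma_r\Gamma_r^\top=0$.*

*Proof.* If $\Phi\zeta=\zeta$, then
$$
\sum_r|\Lambda_r^\top\zeta-\zeta\Gamma_r|^2\le2|\zeta|^2-2\langle\zeta,\Phi\zeta\rangle=0 .
$$
So $\Lambda_r^\top\zeta=\zeta\Gamma_r$, and $\Phi^*\zeta=\sum_r\Lambda_r^\top\zeta\Gamma_r^\top=\zeta$. Hence both the fixed space of $\Phi$ and its orthogonal complement are invariant under $\Phi$. On the former the resolvent is $(s-1)^{-1}$. On the latter it is bounded near $s=1$. This gives (i).

For (ii), the matrix $\sum_r\Lambda_r\gamma_r$ lies in the complement, because $\langle\zeta,\sum_r\Lambda_r\gamma_r\rangle=\langle\zeta,\sum_r\gamma_r\Gamma_r^\top\rangle=0$ for every fixed point $\zeta$. ∎

**Proof of Proposition 3.1.** Below, $K$ and the constants in $O(\cdot)$ do not depend on $\lambda$. Families of matrices are identified with block diagonal matrices, and $P=P_\lambda$. There are four steps.

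*Step 1. A discrete-time form of (4).* For $z=(x_j,u_j)_{j\in\mathcal S}$, put $y_j=A(j)x_j+B(j)u_j+\frac12\pi_{jj}x_j$. Define linear maps into $\mathbb R^{nL}$ by
$$
(G_0z)_j=\frac{x_j-y_j}{\sqrt2},\qquad(G_1z)_j=\frac{x_j+y_j}{\sqrt2},\qquad(G_2z)_j=C(j)x_j+D(j)u_j .
$$
For each pair with $\pi_{jj'}>0$, add one more map $G_r$, whose $j'$-th block is $\sqrt{\pi_{jj'}}\,x_j$ and whose other blocks vanish. Then
$$
\sum_j\mathcal A_j[H](x_j,u_j)=\sum_{r\ge1}|G_rz|_H^2-|G_0z|^2_H . \tag{6}
$$
By (4) and (6), $|z|\le|G_0z|_P$ on the graph of $\mathbf\Theta_\lambda$. This graph has dimension $nL$, so $G_0$ maps it bijectively onto $\mathbb R^{nL}$. Let $Z$ be the inverse, which depends on $\lambda$. Then $G_0Z=I$ and
$$
|\xi|_P^2=\sum_{r\ge1}|G_rZ\xi|_P^2+\lambda|FZ\xi|^2+|Z\xi|^2,\qquad|\xi|\le K|\xi|_P . \tag{7}
$$
Summing over columns extends (7) to matrices $\xi$.

Put $T_l=H_l^{1/2}$. The space $\bigoplus_j\mathcal Z_{\mathcal K_{l-1}}(j)$ is the common kernel of $F$ and the maps $T_hG_r$ with $h<l$ and $r\ge0$. On this space, (6) gives $|T_lG_0z|^2\le\sum_{r\ge1}|T_lG_rz|^2$. As in Douglas' lemma [4], the map $(T_lG_rz)_{r\ge1}\mapsto T_lG_0z$ is then a well-defined contraction. Extend it by zero on the orthogonal complement of its domain, and call its blocks $\Lambda_{lr}$. Thus $\sum_r\Lambda_{lr}\Lambda_{lr}^\top\le I$.

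A linear map that vanishes on the common kernel of several maps factors through them. Hence there are matrices $N_l$ and $N_{lhr}$ with
$$
T_lG_0=\sum_{r\ge1}\Lambda_{lr}T_lG_r+N_lF+\sum_{h<l}\sum_{r\ge0}N_{lhr}T_hG_r . \tag{8}
$$
Nothing in (8) depends on $\lambda$.

We argue by induction on $k$. Put $\tau=\lambda^{-2^{-k}}$. Since $2^{h-1}\ge h$ for integers $h\ge1$, the induction hypothesis and (7) give
$$
\lambda^{-1/2}\le\tau^k,\qquad|T_l\xi|\le K\tau^{k-l}|\xi|_P\quad(1\le l\le k). \tag{9}
$$
We must prove that $|T_k\xi|\le K\tau^{1/2}|\xi|_P$. By (9), we may assume that $\tau$ is small.

*Step 2. An auxiliary sequence.* The map $\Psi(M)=\sum_r\Lambda_{kr}^\top M\Lambda_{kr}$ preserves positive semidefiniteness and does not increase the trace of such matrices. The Cesàro means of $\Psi^t(I)$, $t\ge1$, therefore have a limit point $\Upsilon\ge0$, and $\Psi(\Upsilon)=\Upsilon$. Let $\Pi$ be the orthogonal projection onto $\ker\Upsilon$. In this step and the next we show that
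$$
|(I-\Pi)T_k\xi|\le K\tau^{1/2}|\xi|_P . \tag{10}
$$
This is trivial if $\Upsilon=0$. Otherwise write $\Upsilon=YY^\top$ with $Y$ of full column rank. The identity $\Psi(\Upsilon)=\Upsilon$ places the range of $\Lambda_{kr}^\top Y$ inside that of $Y$. It follows that there are matrices $\Gamma_r$ with
$$
\Lambda_{kr}^\top Y=Y\Gamma_r,\qquad\sum_{r\ge1}\Gamma_r\Gamma_r^\top=I . \tag{11}
$$

Take a matrix $\xi_0$ of the same size as $Y$ with $|\xi_0|_P\le1$. For $t=0,1,\dots$ and $r\ge1$, define
$$
z_t=Z\xi_t,\qquad\xi_{t+1}=\sum_{r\ge1}G_rz_t\Gamma_r^\top,\qquad\gamma_{t,r}=G_rz_t-\xi_{t+1}\Gamma_r .
$$
Then $\sum_r\gamma_{t,r}\Gamma_r^\top=0$, and consequently
$$
\sum_{r\ge1}|G_rz_t|_P^2=|\xi_{t+1}|_P^2+\sum_{r\ge1}|\gamma_{t,r}|_P^2 .
$$
Inserting this in (7) and summing over $t$, we get
$$
\sum_{t\ge0}\Big(|z_t|^2+\lambda|Fz_t|^2+\sum_{r\ge1}|\gamma_{t,r}|_P^2\Big)\le1 .
$$

For $s\in[1-2\tau,1-\tau]$, let $\hat z=\sum_ts^tz_t$, $\hat\xi=\sum_ts^t\xi_{t+1}$ and $\hat\gamma_r=\sum_ts^t\gamma_{t,r}$. These satisfy
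$$
G_0\hat z=\xi_0+s\hat\xi,\qquad G_r\hat z=\hat\xi\Gamma_r+\hat\gamma_r\ \ (r\ge1),\qquad\sum_r\hat\gamma_r\Gamma_r^\top=0 . \tag{12}
$$
Since $\sum_ts^{2t}\le\tau^{-1}$, the Cauchy–Schwarz inequality and (9) give
$$
|\hat\xi|\le K\tau^{-1/2},\qquad|F\hat z|\le\tau^{k-1/2},\qquad|T_l\hat\gamma_r|\le K\tau^{k-l-1/2}\quad(l\le k). \tag{13}
$$

*Step 3. Comparison with a rational function.* Put $\Phi_l\eta=\sum_r\Lambda_{lr}\eta\Gamma_r$. Define $\eta_1(s),\dots,\eta_k(s)$ recursively by
$$
(s-\Phi_l)\eta_l=-T_l\xi_0+\sum_{h<l}\Big[N_{lh0}(T_h\xi_0+s\eta_h)+\sum_{r\ge1}N_{lhr}\eta_h\Gamma_r\Big]. \tag{14}
$$
Each $\eta_l$ is linear in $\xi_0$ and rational in $s$, with coefficients independent of $\lambda$. By Lemma 3.2(i), its pole at $s=1$ has order at most $l$.

Let $E_l=T_l\hat\xi-\eta_l$. Apply (8) to $\hat z$, use (12), and subtract (14). The result is
$$
\begin{aligned}
(s-\Phi_l)E_l={}&\sum_{r\ge1}\Lambda_{lr}T_l\hat\gamma_r\\
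&+N_lF\hat z+\sum_{h<l}\Big[sN_{lh0}E_h+\sum_{r\ge1}N_{lhr}(E_h\Gamma_r+T_h\hat\gamma_r)\Big].
\end{aligned}
$$
We claim that $|E_l|\le K\tau^{k-l-1/2}$ for $l\le k$. Suppose this holds for all $h<l$. By (13), the second line is $O(\tau^{k-l+1/2})$, and by Lemma 3.2(i) its contribution to $E_l$ is $O(\tau^{k-l-1/2})$. By (12), (13) and Lemma 3.2(ii), the first sum also contributes $O(\tau^{k-l-1/2})$. This proves the claim.

Taking $l=k$ and using (13), we obtain $|\eta_k(s)|\le K\tau^{-1/2}$ on $[1-2\tau,1-\tau]$. Write the Laurent expansion as
$$
\eta_k(s)=\sum_{h=1}^k(1-s)^{-h}\phi_h(\xi_0)+O(|\xi_0|),
$$
where the linear maps $\phi_h$ do not depend on $\lambda$. Evaluate it at $s=1-\vartheta\tau$ for $k$ distinct fixed values $\vartheta\in[1,2]$, and invert the resulting Vandermonde system. Since $|\xi_0|\le K$, this gives $\tau^{-h}|\phi_h(\xi_0)|\le K\tau^{-1/2}$. In particular, $|\phi_1(\xi_0)|\le K\tau^{1/2}$.

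If $T_h\xi_0=0$ for all $h<k$, then (14) reduces to $(s-\Phi_k)\eta_k=-T_k\xi_0$. By (11), $\Phi_k^*Y=Y$, so in this case $\langle Y,\phi_1(\xi_0)\rangle=\langle Y,T_k\xi_0\rangle$. The difference of these two fixed linear functionals therefore factors through $(T_h\xi_0)_{h<k}$. For general $\xi_0$ it is $O(\tau)$ by (9). Hence
$$
|\langle Y,T_k\xi_0\rangle|\le K\tau^{1/2}.
$$
Choosing $\xi_0=\xi v^\top$ with $|\xi|_P=|v|=1$ bounds $Y^\top T_k\xi$ and proves (10).

*Step 4. The remaining directions.* For a word $w=(r_1,\dots,r_t)$ of positive indices, put
$$
\Lambda_w=\Lambda_{kr_1}\cdots\Lambda_{kr_t},\qquad\xi^w=(G_{r_t}Z)\cdots(G_{r_1}Z)\xi .
$$
Summing over words of length $t$, we have $\sum_w|\Lambda_w\Pi|^2=\operatorname{tr}(\Pi\Psi^t(I))$. Since $\operatorname{tr}(\Pi\Upsilon)=0$, this is at most $1/4$ for some $t\ge1$ independent of $\lambda$. Fix this $t$.

By (7), $\sum_w|\xi^w|_P^2\le|\xi|_P^2$. When (8) with $l=k$ is applied to $Z\xi$, its last two terms are $O(\tau|\xi|_P)$ by (7) and (9). Iterating $t$ times and using (10), we find
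$$
T_k\xi=\sum_w\Lambda_w\Pi T_k\xi^w+O(\tau^{1/2}|\xi|_P).
$$
Let $\mu=\max_{\xi\ne0}|T_k\xi|/|\xi|_P$. The Cauchy–Schwarz inequality gives $\mu\le\mu/2+K\tau^{1/2}$. Hence $\mu\le2K\tau^{1/2}$, which closes the induction. ∎

## 4. The lower bound and solvability

The main result is an interpolation inequality for the distance to the set of solvable initial states.

**Theorem 4.1.** *Let (H1) and (H2) hold. There are $K>0$ and subspaces*
$$
\mathbb R^n=U_0\supset U_1\supset\dots\supset U_{a^*}=U^*,\qquad\operatorname{codim}U_a=a,
$$
*with the following properties.*

*(i) Problem (M-SLQ)$^0$ is open-loop solvable at $(x,i)$ if and only if $x\in U^*$. Moreover, $U^*$ has property (b) of Lemma 2.4.*

*(ii) For $1\le a\le a^*$, every $(x,i)$, every $u\in\mathcal U^0_{ad}(x,i)$ and $0<\theta\le2^{-\kappa_a(i)}$,*
$$
\operatorname{dist}(x,U_a)^2\le K\,\Delta^\theta\,\mathcal E^{1-\theta}. \tag{15}
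$$

*(iii) If $a^*\ge1$, then in some regime $i$ inequality (15) holds with $a=1$ and $\theta=1/2$.*

We first draw a consequence.

**Corollary 4.2.** *Let (H1) and (H2) hold.*

*(i) Fix $i\in\mathcal S$, $1\le k\le n$ and a subspace $\mathcal X\subseteq\mathbb R^n$ of codimension $k-1$. Problem (M-SLQ)$^0$ is open-loop solvable at every point of $\mathcal X\times\{i\}$ if and only if*
$$
\inf_{u\in\mathcal U^0_{ad}(x,i)}\Delta\,\mathcal E^{p_k(i)}=0\quad\text{for all }x\in\mathcal X .
$$
*In particular, if it is not solvable at $(x,i)$, then $\Delta\,\mathcal E^{p_n(i)}\ge c>0$ for all $u\in\mathcal U^0_{ad}(x,i)$.*

*(ii) Problem (M-SLQ)$^0$ is closed-loop solvable if and only if $\inf_u\Delta\,\mathcal E=0$ at every $(x,i)$.*

*Proof.* An optimal control has $\Delta=0$, so both conditions are necessary.

For (i), suppose that $\mathcal X\not\subseteq U^*$ and put $a=\min(k,a^*)$. There is $x\in\mathcal X\setminus U_a$, by a dimension count when $a=k$. Since $\kappa_a(i)\le\kappa_k(i)$, we may use (15) with $\theta=2^{-\kappa_k(i)}$. Raising it to the power $1/\theta$ bounds $\Delta\,\mathcal E^{p_k(i)}$ from below. The last assertion is the case $k=n$, by scaling in $x$.

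For (ii), the condition forces $a^*=0$ by Theorem 4.1(iii). Property (b) for $\mathbb R^n$ then provides an optimal stabilizer. ∎

**Proof of Theorem 4.1.** We construct the subspaces so that
$$
\mathcal K_{\kappa_a(i)}(i)\subseteq U_a\quad\text{for all }i\in\mathcal S. \tag{16}
$$
This holds for $U_0=\mathbb R^n$. Suppose that it holds for $U_a$. If $U_a$ has property (b) of Lemma 2.4, stop and put $a^*=a$.

Otherwise take $\mathbf H$ from property (a). Among the regimes with $H(j)\neq0$, choose $j^*$ with $\kappa_a(j^*)$ maximal, and put $t=\kappa_a(j^*)$. If $H(j)\ne0$, then $\mathcal K_t(j)\subseteq U_a$ by (16), so $\mathcal Z_{\mathcal K_t}(j)\subseteq\mathcal Z_{U_a}(j)$. If $H(j)=0$, then $\mathcal A_j[H]\ge0$ everywhere. Thus $\mathbf H$ is also a certificate for $\mathcal K_t$.

Take $f\ne0$ in the range of $H(j^*)$ and put $U_{a+1}=U_a\cap f^\perp$. Since $f\in U_a$, the codimension increases by one. By (5), $\mathcal K_{t+1}(j^*)\subseteq U_{a+1}$. Lemma 2.3 then gives $\mathcal K_{t+1+d(i,j^*)}(i)\subseteq U_{a+1}$ for every $i$. Definition (1) implies
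$$
t+1+d(i,j^*)\le1+\max_j\,[\,d(i,j)+\kappa_a(j)\,]=\kappa_{a+1}(i).
$$
Hence (16) holds for $a+1$. The construction stops after at most $n$ steps.

The kernel of $H_1(i)+\dots+H_k(i)$ is $\mathcal K_k(i)$. By Proposition 3.1 and (3), for each $k\ge1$ there is $c>0$ such that every admissible control satisfies
$$
\lambda\Delta+\mathcal E\ge c\,\lambda^\theta\operatorname{dist}(x,\mathcal K_k(i))^2,\qquad\lambda\ge1,\quad0<\theta\le2^{-k}.
$$
By (2), $\Delta\le K_0\mathcal E$ for some $K_0\ge1$. Take $\lambda=K_0\mathcal E/\Delta$ if $\Delta>0$, and let $\lambda\to\infty$ if $\Delta=0$. In both cases,
$$
\operatorname{dist}(x,\mathcal K_k(i))^2\le K\Delta^\theta\mathcal E^{1-\theta}.
$$
Together with (16), this proves (ii). At the first step of the construction we have $t=0$ and $\mathcal K_1(j^*)\subseteq U_1$, which proves (iii). Finally, (ii) excludes $\Delta=0$ when $x\notin U^*$, and property (b) gives an optimal control when $x\in U^*$. This proves (i). ∎

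For the inhomogeneous problem, let $V_\varepsilon(x,i)$ be the infimum of $J+\varepsilon\mathcal E$ over $\mathcal U_{ad}(x,i)$. The next result adds a quantitative condition to the equivalences in [15, Theorem 5.3].

**Corollary 4.3.** *Let (H1) hold. Problem (M-SLQ) is closed-loop solvable if and only if, for every $(x,i)$, the value $V(x,i)$ is finite and*
$$
V_\varepsilon(x,i)-V(x,i)=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\downarrow0 .
$$
*In that case the difference is $O(\varepsilon)$.*

*Proof.* An optimal control gives the bound $O(\varepsilon)$.

Conversely, the half-sum and half-difference map $\mathcal U_{ad}(x,i)\times\mathcal U_{ad}(-x,i)$ bijectively onto $\mathcal U_{ad}(0,i)\times\mathcal U^0_{ad}(x,i)$. The parallelogram law therefore gives
$$
V(x,i)+V(-x,i)=2V(0,i)+2V^0(x,i),
$$
and likewise for $V_\varepsilon$. So (H2) holds and $V_\varepsilon^0-V^0=o(\sqrt\varepsilon)$. By (3), this means $P_\lambda=o(\lambda^{1/2})$. Proposition 3.1 forces $\mathbf H_1=0$. By maximality of its rank, $\mathbb R^n$ has no nonzero certificate, and so has property (b) with some stabilizer $\mathbf\Theta$.

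Write $u=\Theta(\alpha)X+\nu$. By (F1), (2) and the Riesz representation theorem, $J$ equals
$$
\mathbb E\int_0^\infty\big[\langle\mathcal N(\alpha)\nu,\nu\rangle+2\langle\tilde\rho,\nu\rangle\big]dt
$$
up to a term independent of $\nu$. Here $\tilde\rho\in L^2_{\mathbb F}(\mathbb R^m)$, and $\mathcal N(j)\geq 0$ is the matrix of the form $\nu\mapsto|F(j)(0,\nu)|^2$. Finiteness forces $\tilde\rho$ to lie in the range of $\mathcal N(\alpha)$ almost everywhere. Then $\nu=-\mathcal N(\alpha)^\dagger\tilde\rho$ is optimal. Thus the problem is open-loop solvable at every initial state, and it is closed-loop solvable by [15, Theorem 5.3]. ∎

**Remark 4.4.** Counting ordinary facial reduction steps does not give the exponent in (15). Take $L=1$, $x=(1,0)^\top$, $g=u_3^2$ and
$$
dX_1=X_2\,dt+u_1\,dW,\qquad dX_2=u_3\,dt+u_2\,dW .
$$
On $\{u_3=0\}$, the forms available for reducing the second-moment program are
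$$
H_{11}(2x_1x_2+u_1^2)+2H_{12}(x_2^2+u_1u_2)+H_{22}u_2^2,\qquad H_{11}\ge0 .
$$
One step is needed to remove $u_2$, a second to remove $x_2$, and only the third allows $H_{11}>0$. Three square roots give $\theta=1/8$, whereas Theorem 4.1 gives $\theta=1/4$.

## 5. Examples

The examples in this section show that the exponents in Section 4 cannot be improved.

**Theorem 5.1.** *Fix an irreducible generator, a regime $i$ and integers $1\le k\le n$. There are a Problem (M-SLQ)$^0$ in dimension $n$ and a subspace $\mathcal X$ of codimension $k-1$ with the following properties.*

*(i) The system $[A,C]_\alpha$ is $L^2$-stable, $Q\ge0$, the matrices $S,R,D$ vanish, and $V^0\equiv0$. If $L\ge2$, one may also take $C=0$.*

*(ii) There is $x\in\mathcal X$ such that no optimal control exists at $(x,i)$.*

*(iii) For every $x\in\mathcal X$, there is a minimizing sequence at $(x,i)$ along which $\Delta\,\mathcal E^{p_k(i)}$ is bounded and $\Delta\,\mathcal E^p\to0$ for all $0\le p<p_k(i)$.*

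We first work in dimension $k$, with $k$ controls. Choose $j_0=i,j_1,\dots,j_k$ attaining the maximum in (1). In Examples 5.2 and 5.3 the cost is
$$
J^0=\mathbb E\int_0^\infty\mathbb I_{\{\alpha=j_k\}}X_k^2\,dt .
$$
Let $\bar\pi=\max_j|\pi_{jj}|$ and $c=2+3\bar\pi$. For $\lambda\ge1$ and $1\le a\le k$, put
$$
\ell(a,j)=1+d(j,j_a)+\sum_{h=a}^{k-1}\big[1+d(j_h,j_{h+1})\big],\qquad w_a(j)=c\,\lambda^{2^{-\ell(a,j)}},
$$
and set $w_{k+1}\equiv c\lambda$. Then $\ell(1,i)=\kappa_k(i)$ and $c\le w_a(j)\le c\lambda^{1/2}$. The definition of $\ell$ and the triangle inequality for $d$ give
$$
c\,w_{a+1}(j_a)=w_a(j_a)^2,\qquad c\,w_a(j')\le w_a(j)^2\quad\text{if }\pi_{jj'}>0 . \tag{17}
$$

In each example we construct $\mathbf P\ge0$ and a linear feedback, both depending on $\lambda$, such that on the graph of the feedback
$$
\mathcal A_j[P](z)+\lambda g_j(z)+|z|^2\le0 . \tag{18}
$$
Itô's formula and monotone convergence then show that the feedback is admissible and that
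$$
\lambda J^0+\mathcal E\le\langle P(\alpha_0)x,x\rangle . \tag{19}
$$

**Example 5.2 (coupling through the diffusion).** Let
$$
\begin{aligned}
dX_1&=(-X_1+u_1)\,dt,\\
dX_{a+1}&=(-X_{a+1}+u_{a+1})\,dt+\mathbb I_{\{\alpha=j_a\}}X_a\,dW,\qquad1\le a<k .
\end{aligned}
$$
Here $A+A^\top+C^\top C\le-I$, so $[A,C]_\alpha$ is $L^2$-stable. Take $P(j)=\operatorname{diag}(w_1(j),\dots,w_k(j))$ and $u_a=-w_a(j)x_a$. The left side of (18) is a diagonal form. By (17), its coefficient of $x_a^2$ is at most
$$
-w_a(j)^2+1+\sum_{j'\ne j}\pi_{jj'}w_a(j')+\mathbb I_{\{j=j_a\}}w_{a+1}(j)\le w_a(j)^2\Big(-1+\frac{2+\bar\pi}{c}\Big)\le0 .
$$

**Example 5.3 (switching alone).** Let $L\ge2$. Then $j_{a-1}\ne j_a$ for every $a$. Otherwise we could delete a repeated regime and append a different one at the end, which would increase the sum in (1). Let
$$
\begin{aligned}
\dot X_1&=-X_1+u_1,\\
\dot X_{a+1}&=-X_{a+1}+\mathbb I_{\{\alpha=j_a\}}X_a+\mathbb I_{\{\alpha\ne j_a\}}u_{a+1},\qquad1\le a<k .
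\end{aligned}
$$
In regime $j$, call $(a,a+1)$ a *pair* if $1\le a<k$ and $j_a=j$. The pairs in one regime are disjoint. Hence $A+A^\top\le-I$, and the system is $L^2$-stable.

Put $\omega_0=0$, $\omega_a=w_a(j_a)$ and $v_a(j)=\max\{w_a(j),\omega_{a-1}^3\}$. We define $P(j)$ and the feedback block by block. On an unpaired coordinate, take the form $v_a(j)x_a^2$ and the control $u_a=-v_a(j)x_a$. On a pair, take the form and the controls
$$
2\omega_a^3x_{a+1}^2+2\omega_a^2x_ax_{a+1}+2\omega_ax_a^2,\qquad u_a=-\omega_a^2x_{a+1}-2\omega_ax_a,\qquad u_{a+1}=0 .
$$
Then $0\le P(j)\le3\operatorname{diag}(v_1(j),\dots,v_k(j))$. Direct expansion gives
$$
2\langle P(j)x,A(j)x+B(j)u\rangle+|u|^2=-2|x|^2_{P(j)}-\sum_a\delta_a(j)x_a^2,
$$
where
$$
\delta_a(j)=\begin{cases}v_a(j)^2&\text{if $a$ is unpaired},\\2\omega_a^2&\text{if $(a,a+1)$ is a pair},\\\omega_{a-1}^4&\text{if $(a-1,a)$ is a pair}.\end{cases}
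$$

In all three cases $\delta_a(j)\ge w_a(j)^2$, using (17) in the third. For large $\lambda$ we also have $\delta_a(j)\ge c\,\omega_{a-1}^3$. In the first and third cases this follows from $v_a(j)\ge c$ and $\omega_{a-1}\ge c$, respectively. In the second case it is trivial for $a=1$, and for $a\ge2$ it follows from
$$
\ell(a-1,j_{a-1})\ge\ell(a,j_a)+2 . \tag{20}
$$
Therefore $\delta_a(j)\ge c\,v_a(j')$ whenever $\pi_{jj'}>0$. In addition, $\delta_a(j)\ge c$ and $\delta_k(j_k)\ge c\lambda$. The left side of (18) is thus at most
$$
\sum_a\delta_a(j)\Big(-1+\frac{2+3\bar\pi}{c}\Big)x_a^2=0 .
$$
By (20), $\omega_a^3=O(\lambda^{3/8})$ for $a<k$. Since $i\ne j_1$, the first coordinate is unpaired in regime $i$, and its entry in $P(i)$ is $w_1(i)$.

**Proof of Theorem 5.1.** Use Example 5.2 if $L=1$ and Example 5.3 if $L\ge2$. In both cases $\mathbf P=O(\lambda^{1/2})$, so (19) gives $V^0\equiv0$. Hence $\Delta=J^0$ and $|F(j)z|^2=g_j(z)$.

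Let $e_1,e_2,\dots$ be the standard basis and put $\theta=2^{-\kappa_k(i)}$. At $(e_1,i)$, inequality (19) yields
$$
\Delta\le c\,\lambda^{\theta-1},\qquad\mathcal E\le c\,\lambda^\theta . \tag{21}
$$

Next we show that $U^*=\{0\}$, using property (b). The cost in regime $j_k$ forces $x_k=0$ on $U^*$. Suppose that $x_{a+1}=0$ on $U^*$. In regime $j_a$, the $(a+1)$-th coordinate of the diffusion (Example 5.2) or of the drift (Example 5.3) equals $x_a$. Both vectors lie in $U^*$, so $x_a=0$ on $U^*$. By induction $U^*=\{0\}$, and there is no optimal control at $(e_1,i)$.

Finally, append $n-k$ decoupled coordinates $\dot X_a=-X_a$ that do not enter the cost, and let $\mathcal X=\operatorname{span}(e_1,e_{k+1},\dots,e_n)$. For each $x\in\mathcal X$, (21) holds with another constant. Since $p_k(i)=1/\theta-1$, letting $\lambda\to\infty$ proves (iii). ∎

**Example 5.4 (the exponent one).** For any generator, take $n=m=1$, $dX=u\,dt$ and $J^0=\mathbb E\int_0^\infty u^2dt$. For $\beta>0$, the feedback $u=-\beta X$ gives
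$$
J^0=\frac{\beta x^2}{2},\qquad\mathcal E=\frac{(1+\beta^2)x^2}{2\beta}.
$$
Thus $V^0\equiv0$. At every initial state, $\Delta\,\mathcal E$ stays bounded as $\beta\downarrow0$, and $\Delta\,\mathcal E^p\to0$ for $0\le p<1$. Taking $\beta=\sqrt\varepsilon$ shows that $V_\varepsilon^0=O(\sqrt\varepsilon)$. Yet no optimal control exists for $x\ne0$, because $u=0$ is not admissible. So the exponent in Corollary 4.2(ii) is sharp, and $o(\sqrt\varepsilon)$ cannot be replaced by $O(\sqrt\varepsilon)$ in Corollary 4.3.

**Remark 5.5.** Example 5.4 is the classical obstruction caused by a mode on the imaginary axis (see Willems [13]). It satisfies (H1) and is uniformly convex in the sense of [15, Definition 3.1]. Theorem 5.10 in the arXiv version of [15], which deduces solvability from these two properties, therefore needs a further hypothesis. That theorem is not used above. Fact (F3) is applied only to an $L^2$-stable system.

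## References

[1] M. Ait Rami, X. Y. Zhou, and J. B. Moore, *Well-posedness and attainability of indefinite stochastic linear quadratic control in infinite time horizon*, Systems & Control Letters, 41 (2000), pp. 123–133.

[2] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications, 83 (1981), pp. 495–530.

[3] K. Ding, F. Wu, J. Xiong, and X. Zhang, *Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system*, arXiv:2607.24004, 2026.

[4] R. G. Douglas, *On majorization, factorization, and range inclusion of operators on Hilbert space*, Proceedings of the American Mathematical Society, 17 (1966), pp. 413–415.

[5] A. Frigerio, *Stationary states of quantum dynamical semigroups*, Communications in Mathematical Physics, 63 (1978), pp. 269–276.

[6] M. Guerra and A. Sarychev, *Measuring singularity of generalized minimizers for control-affine problems*, arXiv:0809.2363, 2008.

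[7] X. Li, X. Y. Zhou, and M. Ait Rami, *Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon*, Journal of Global Optimization, 27 (2003), pp. 149–175.

[8] M. Nishijima, G. Li, and B. F. Lourenço, *Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness*, arXiv:2608.09013, 2026.

[9] A. Saberi and P. Sannuti, *Cheap and singular controls for linear quadratic regulators*, IEEE Transactions on Automatic Control, 32 (1987), pp. 208–219.

[10] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000), pp. 1228–1248.

[11] J. Sun, X. Li, and J. Yong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems*, SIAM Journal on Control and Optimization, 54 (2016), pp. 2274–2308.

[12] J. Sun and J. Yong, *Stochastic linear quadratic optimal control problems in infinite horizon*, Applied Mathematics & Optimization, 78 (2018), pp. 145–183.

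[13] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Transactions on Automatic Control, 16 (1971), pp. 621–634.

[14] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed., Springer, New York, 1985.

[15] F. Wu, X. Li, and X. Zhang, *Stochastic linear quadratic optimal control problems with regime-switching jumps in infinite horizon*, arXiv:2403.00288, 2024.

[16] X. Zhang, X. Li, and J. Xiong, *Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markovian regime switching system*, ESAIM: Control, Optimisation and Calculus of Variations, 27 (2021), article 69.
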